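# Selling Data to a Competitor under Simultaneous Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows every consumer's location in a covered Hotelling duopoly commits to a signal for its uninformed competitor. Both firms see the signal and then set prices simultaneously. For every distribution of consumers and every weighting of the two firms, we find in closed form the signal that maximizes the profits they can guarantee against rationalizable play. It reports the competitor's customers truthfully and disguises the data-holder's customers as the competitor's. If the data-holder can also give consumers binding price ceilings, a signal of the same form maximizes equilibrium profits among all mechanisms. These two values bound the best equilibrium profits without ceilings. For that last problem we find an asymptotically optimal signal as the share of consumers who prefer the competitor vanishes, assuming the other consumers have a continuous, positive density.

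## 1 Introduction

An incumbent's customer records can earn money in two ways. The incumbent can use them to personalize its prices, and it can pass some of them to a rival. The second use looks self-defeating, since a better-informed rival can target the incumbent's customers. But a rival who learns where its own loyal customers are may also become less eager to cut prices.

Gradwohl and Tennenholtz [11] study this tradeoff in a Hotelling market. They show that revealing a suitable set of consumers benefits both firms, even if the data is free. Their model gives the data-holder a second advantage besides its data: it sees the rival's uniform price before making its own offers. Their firm-optimal mechanism depends on this. The rival posts a prohibitive price to the unshared consumers, and has no reason to lower it because every cut would be matched. If prices are set simultaneously, a cut cannot be matched and that outcome is no longer an equilibrium. Pure equilibria may not exist at all [14], and [11] leaves this case aside.

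Does the data-holder still want to share when it cannot see its rival's price? What should it share, and how much can the firms gain? We study these questions for arbitrary signals and arbitrary distributions of consumers. Let $\delta$ denote the amount by which a consumer prefers the rival's product.

We first show that some free signal strictly raises both firms' equilibrium profits, provided the distribution is atomless and each firm is preferred by a positive mass of consumers (Proposition 2). We then solve the design problem in two forms.

Theorem 1 maximizes any weighted sum of the profits that the firms can *guarantee* against rationalizable play. The most that the data-holder can guarantee, for example, is
$$\min_{a>0}\ \mathbb E\Big[(a-\delta)\mathbf 1_{\delta\le a}+(\sqrt\delta-\sqrt a)^2\,\mathbf 1_{\delta>a}\Big].$$
The optimal signal is a database with decoys. The rival's loyal customers appear with their true records, and the data-holder's customers appear with fabricated ones. A record showing loyalty $h>a$ is true with probability $\sqrt{a/h}$, and the rival knows this. Whenever both firms have positive weight, every optimal signal has this structure.

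Theorem 2 maximizes *equilibrium* profits when the data-holder can also commit to individual price ceilings, such as renewal quotes that it may lower but not raise. The optimum is again a database with decoys. A record is now true with probability $a/h$, and the square in the formula becomes $\delta\ln(\delta/a)-\delta+a$.

The best equilibrium value without ceilings lies between these two values. We do not determine it exactly for a fixed market. Theorem 3 determines the data-holder's optimum to first order when the rival is a small entrant and the remaining consumers have a continuous, positive density. A database with decoys attains it.

Two forces drive the results. Exact records of its loyal customers raise the profit that the rival can secure without a fight. Decoys ensure that the rival cannot fight for the data-holder's customers without giving up that profit. Revealing a subset of consumers, as in [11], separates the two groups and so cannot combine these forces.

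**Related literature.** The closest papers are [11], its companion [10], and Choe, Cong and Wang [7]. They study the sharing of exact locations when uniform prices precede personalized ones, following Thisse and Vives [17]. Chen, Narasimhan and Zhang [6] and Belleflamme, Lam and Vergote [3] show, for parametric targeting technologies, that imperfect targeting can soften competition and make sharing attractive. We optimize over all signals.

General signals are studied by Bergemann, Brooks and Morris [4] for monopoly, and by Li [12] and Elliott, Galeotti, Koh and Li [9] for oligopoly. The last two papers construct consumer-optimal signals, and [9] characterizes when firms can extract all surplus. Armstrong and Vickers [1] and Bergemann, Brooks and Morris [5] study information about which consumers are captive. In these papers the designer can keep any firm uninformed, whereas here one firm already knows everything.

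Several of our tools are borrowed. Pooling low types with exactly identified high types appears in Yang's analysis of data sales to a monopolist [20]. The price floor in Lemma 2 is the captive-customer bound of Varian [18] and Narasimhan [16]; Battigalli and Siniscalchi [2] develop related bounds on rationalizable bids. The game after a signal is a first-price auction with one commonly known value, studied by Vickrey [19] and Martínez-Pardina [13], and Proposition 1 is a version of that analysis for arbitrary distributions. Prices that can be cut but not raised are used by Myatt and Ronayne [15]. We prove optimality by assigning a shadow value to each type, as in the duality approach to persuasion [8].

## 2 The Model

Firm $A$ is located at $0$, firm $B$ at $1$, and both have zero costs. There is a unit mass of consumers. A consumer at $\theta\in[0,1]$ gets utility $v-t\theta-p$ from buying at $A$'s price $p$, and $v-t(1-\theta)-b$ from buying at $B$'s price $b\ge0$. As in [11], $v>2t$. We keep the market covered by restricting $p$ to $[0,v-t]$.

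A consumer's *type* is $\delta=t(1-2\theta)\in[-t,t]$. Its distribution $G$ is arbitrary, except that $G((0,t])>0$. We describe $B$'s price by the *offer* $x=b+\delta\ge\delta$, which is the price of $A$ at which the consumer would be indifferent. An indifferent consumer buys from $B$ unless $b=0$. Thus
$$A\text{ sells if and only if }\ p<x\ \text{ or }\ p\le\delta.$$
Otherwise $B$ sells and earns $x-\delta$. Either way, the consumer's utility is $v-t\theta-\min\{p,x\}$.

Firm $B$ knows every type, and firm $A$ knows only $G$. A *mechanism* is a publicly known rule that assigns a possibly random signal to each type. Events unfold as follows.

1. Firm $B$ commits to a mechanism, possibly in exchange for a lump-sum payment.
2. A consumer arrives. Both firms see her signal, and $B$ also sees her type.
3. The firms simultaneously choose $p$ and $x$, possibly at random, and the consumer buys.

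The mechanisms of [11] reveal the types in some set and send one common signal for all other types. We call these *subset mechanisms*.

In a *mechanism with ceilings*, the rule also assigns to each consumer a ceiling $c\in[\delta,\infty]$, and $B$ must offer her some $x\in[\delta,c]$. Firm $A$ knows the rule but does not see the realized ceiling. Mechanisms have no ceilings unless we say otherwise.

Profits $\pi_A$ and $\pi_B$ are expectations over signals, before the lump-sum payment. We maximize $\beta\pi_A+\pi_B$ for a weight $\beta\ge0$. The case $\beta=0$ describes a data-holder who gives the data away, and $\beta=1$ describes an efficiently negotiated sale.

Each signal induces a posterior $\mu$ over types. Write
$$D(z)=\mu([z,\infty)),\qquad r=r(\mu)=\max_{z\ge0}zD(z).$$
The maximum exists by upper semicontinuity. If $r>0$, let $P$ be the smallest maximizer. Firm $A$ can secure $r$ whatever $B$ does, and $r\le\mathbb E_\mu[\delta^+]$. We also write $R=\mathbb E_G[\delta^+]$.

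## 3 No Data-Sharing

Without data-sharing the posterior is $G$. We analyze an arbitrary posterior $\mu$, so that the results also apply after every signal. The first observation is that $A$ never earns more than it can secure.

**Lemma 1.** *In every equilibrium, with or without ceilings, $A$ earns $r$. If $r>0$, the highest point $h$ in the support of $A$'s price satisfies $hD(h)=r$, and almost every consumer with $\delta<h$ gets an offer $x\le h$. If $r=0$, then $x\le0$ almost surely.*

**Proof:** Let $h$ be the highest point in the support, and consider a consumer with $\delta<h$. If her ceiling is $\delta$, then $x=\delta<h$. Otherwise $B$ can make a positive profit from her, so its offer sells with positive probability. Hence $x\le h$, and $x<h$ unless $A$ has an atom at $h$.

If $A$ has an atom at $h$, then $h$ is a best reply and earns $hD(h)$. If not, there are best replies $z_n\uparrow h$, and their profits converge to $hD(h)$. So $A$ earns $hD(h)\le r$, and equality holds because $A$ can secure $r$. It follows that
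$$z\cdot\Pr(x>z\text{ or }\delta\ge z)\le r\qquad\text{for all }z\in[0,v-t].\tag{1}$$
For $r=0$ this gives $x\le0$ almost surely. ∎

**Proposition 1.** *Without ceilings, an equilibrium exists after every posterior, and equilibrium profits are unique. If $r=0$, firm $B$ earns $\mathbb E_\mu[-\delta]$. If $r>0$, it earns $\mathbb E_\mu[u(\delta)]$, where $u(\delta)=0$ for $\delta\ge P$ and*
$$u(\delta)=(r+t)\exp\left(-\int_{-t}^{\delta}\frac{ds}{r/D(s)-s}\right)\qquad\text{for }\delta<P.\tag{2}$$
*The function $u$ is nonincreasing and 1-Lipschitz, and*
$$u(\delta)=-u'(\delta)\,\big(r/D(\delta)-\delta\big)\qquad\text{for Lebesgue-almost every }\delta<P.\tag{3}$$

**Proof:** If $r=0$, then $\delta\le0$ almost surely and $p=x=0$ is an equilibrium. The offer $0$ always earns $-\delta$, and by Lemma 1 firm $B$ earns no more. Assume from now on that $r>0$.

*Uniqueness.* Fix an equilibrium, take $h$ from Lemma 1, and let $S(z)=\Pr(p\ge z)$. For every real $\delta$, define $u(\delta)=\max_{x\ge\delta}(x-\delta)S(x)$. This function is convex, nonincreasing and 1-Lipschitz, and is positive exactly when $\delta<h$. For such $\delta$, let $x(\delta)\in(\delta,h]$ be any maximizer.

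Maximizers are monotone in the type. Indeed, if $\delta<\delta'<h$, adding the two optimality inequalities gives $S(x(\delta))\ge S(x(\delta'))>0$. If $x(\delta)>x(\delta')$, then the offer $x(\delta)$ would be strictly better for type $\delta'$, a contradiction. Types above or at $h$ get offers of at least $h$.

By pricing just below $x(\delta)$, firm $A$ therefore sells to all types above $\delta$. So $x(\delta)\,\mu((\delta,\infty))\le r$. Conversely, $B$ does not gain by raising $x(\delta)$, so every interval $[x(\delta),x(\delta)+\eta)$ has positive probability under $A$'s strategy and contains a best reply. At that price $A$ sells to almost no type below $\delta$. Letting $\eta\to0$ gives $r\le x(\delta)D(\delta)$.

Thus $x(\delta)=r/D(\delta)$ whenever $\delta<h$ is not an atom of $\mu$. The envelope identity $u'(\delta)=-S(x(\delta))$ gives (3) on $\delta<h$. Since $A$ earns $r$, we have $S(r)=1$, so $u(\delta)=r-\delta$ for $\delta<-t$. Integrating (3) from $-t$ gives (2), because $h\ge P$. Finally, $0<r/D(s)-s\le P-s$ for $s<P$. The integral in (2) therefore diverges as $\delta\uparrow P$, and $u(P)=0$.

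*Existence.* Write $\delta=Q(U)$, where $U$ is uniform on $(0,1]$ and $Q(U)=\max\{s:D(s)\ge U\}$. Firm $B$ can generate $U$ from $\delta$ by randomizing at atoms. Let it offer $r/U$ if $U>D(P)$, and $\delta$ otherwise. Then every price in $[r,P]$ earns $r$. Lower prices earn less, and a price $z>P$ earns $zD(z)\le r$.

For $z\in[r,P)$, the type receiving the offer $z$ is $k(z)=Q(r/z)$. The function $k$ is nondecreasing and upper semicontinuous, and $k(z)<z$ because $zD(z)<r$. Hence $z-k(z)$ is bounded away from zero on compact subsets of $[r,P)$. Let $A$ randomize on $[r,P]$ with
$$S(z)=\exp\left(-\int_r^z\frac{dw}{w-k(w)}\right),$$
placing an atom at $P$ if $S(P)>0$. The profit from offering $w\in(r,P)$ to type $k(z)$ has derivative
$$S(w)\,\frac{k(z)-k(w)}{w-k(w)}$$
almost everywhere, so it is maximized at $w=z$. Offers outside $[r,P]$ are no better, and no offer earns anything from a type $\delta\ge P$. ∎

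In particular, full sharing gives $\pi_A=R$ and $\pi_B=\mathbb E[(-\delta)^+]$.

**Example 1.** Let consumers be uniformly distributed. Without sharing, $P=t/2$ and $\pi_A=t/8$. With $y=1-2\delta/t$, formula (2) becomes $u=\frac{3t}{8}\,y\,e^{1/3-1/y}$. Hence
$$\pi_B=\frac{3t}{32}\int_0^3y\,e^{1/3-1/y}\,dy\approx0.335\,t.$$
Full sharing gives each firm $t/4$. It therefore raises joint profits, whereas under the timing of [11] it lowers them.

## 4 The Indirect Effect of Decoys

Formula (2) shows how sharing can help the data-holder. If the distribution of low types is held fixed, $B$'s profit from each of them increases with $r$. So $B$ wants to raise $A$'s secure profit without letting $A$ recognize the low types. Decoys do this.

**Proposition 2.** *Suppose $G$ is atomless and gives positive mass to both $\delta<0$ and $\delta>0$. Then some mechanism with no payment gives both firms strictly higher profits, in every equilibrium, than no sharing.*

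**Proof:** Compute $D$, $r$ and $P$ for the prior. Report every type $\delta\ge P$ truthfully. For each other consumer, report an independent draw from $G(\cdot\mid\delta\ge P)$.

The posterior after a report $h$ agrees with $G$ below $P$ and puts the remaining mass $D(P)$ on $h$. Almost surely $h>P$, so its secure profit is $hD(P)>r$. Firm $A$ gains by Lemma 1. In (2), for each $\delta<P$, the function $D$ is unchanged and $r$ has increased. So $B$ earns strictly more from every such type, and these types have positive mass. It earned nothing from the others. ∎

## 5 Firm-Optimal Data-Sharing

We now optimize over all mechanisms. We first determine what the firms can guarantee without coordinating on a mixed equilibrium, and then what they can achieve in equilibrium with ceilings.

### 5.1 Guaranteed Profits

Fix a posterior. A strategy is *rationalizable* if it belongs to one of a pair of sets, one for each firm, in which every strategy is a best reply to some distribution over the other firm's set. A firm's *guarantee* is the supremum, over its own strategies, of its worst profit against a rationalizable strategy of the other firm. Its guarantee under a mechanism is the expectation of this quantity over signals.

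**Lemma 2.** *After posterior $\mu$, the guarantee of $A$ is $r$ and the guarantee of $B$ is $\mathbb E_\mu[(r-\delta)^+]$.*

**Proof:** Firm $A$ can secure $r$, so every price below $r$ is strictly dominated. Against any other price, the offers $\max\{\delta,r\}$ earn $\mathbb E_\mu[(r-\delta)^+]$.

For the converse, consider the prices $z\in(r,v-t)$ and the offer rules $x_y=\max\{\delta,y\}$ with $y\in(r,v-t)$. The rule $x_y$ is a best reply to the price $y$. Given $z$, let $\eta=\min\{z-r,\,v-t-z\}$, and let $y$ be uniform on $(z,z+\eta)$. Against this belief a price $w\le z$ earns $w$, and a price $w\ge z+\eta$ earns at most $r$. A price $w=z+s\eta$ with $0<s<1$ earns
$$(1-s)w+s\,wD(w)\le(1-s)z+s\eta+sr\le z.$$
So $z$ is a best reply, and all these strategies are rationalizable.

Against $x_y$ firm $A$ earns at most $y$. Against $z$ firm $B$ earns at most $\mathbb E_\mu[(z-\delta)^+]$. Let $y,z\downarrow r$. ∎

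Each firm earns at least its guarantee in every equilibrium. The first paragraph of the proof also applies if $B$ observes $A$'s price, always or with some probability. These profits are therefore assured even when the firms are unsure whether $B$ has the last move.

### 5.2 Decoy Mechanisms

Both optimal mechanisms come from one construction. For $s\ge1$, define
$$\begin{aligned}\varphi_H(s)&=(\sqrt s-1)^2,& n_H(s)&=\sqrt s-1,\\ \varphi_K(s)&=s\ln s-s+1,& n_K(s)&=s-1,\end{aligned}$$
and set all four functions to zero for $s<1$. The subscripts reflect that $\varphi_H$ and $\varphi_K$ generate the Hellinger and Kullback–Leibler divergences. For $j\in\{H,K\}$ and $a>0$, let
$$\lambda^j_a(\delta)=\max\big\{a-\delta,\ \beta\delta+a\varphi_j(\delta/a)\big\},\qquad V_j(\beta)=\min_{a>0}\mathbb E_G\big[\lambda^j_a(\delta)\big].$$
The proofs below show that the minimum is attained. Note that $\lambda^j_a(\delta)=a-\delta$ exactly when $\delta\le a/(1+\beta)$.

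Choose $a>0$ so that
$$\Pr\Big(\delta<\frac a{1+\beta}\Big)\ \le\ \mathbb E\big[n_j(\delta/a)\big]\ \le\ \Pr\Big(\delta\le\frac a{1+\beta}\Big).\tag{4}$$
The middle term is continuous and nonincreasing in $a$, tends to infinity as $a\downarrow0$, and vanishes at $a=t$. The smallest $a$ satisfying the right inequality therefore satisfies both.

**Definition 1.** The *decoy mechanism* $M_j$ hides a mass $\mathbb E[n_j(\delta/a)]$ of consumers. These are all types below $a/(1+\beta)$ and, if needed, a fraction of an atom at that point. Each hidden consumer is reported as an independent draw from the distribution proportional to $n_j(h/a)\,dG(h)$. All other consumers are reported truthfully.

A report $h\le a$ is thus always true. Each true report $h>a$ is accompanied by $n_j(h/a)$ decoys on average. It is true with probability $\sqrt{a/h}$ under $M_H$, and with probability $a/h$ under $M_K$.

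### 5.3 The Optimal Guarantee

Adding decoys to a report shelters more of $B$'s customers, but lowers the price floor for all of them. The square root balances these two effects.

**Theorem 1.** *For every $G$ and every $\beta\ge0$, the maximum over all mechanisms of $\beta$ times $A$'s guarantee plus $B$'s guarantee is $V_H(\beta)$. It is attained by $M_H$.*

*If $\beta>0$, and $a$ satisfies (4) for $j=H$, then a mechanism is optimal if and only if almost every posterior is of one of two kinds:*

1. *a point mass at some $h\in[a/(1+\beta),\,a]$;*
2. *mass $\sqrt{a/h}$ on a single type $h>a$, with the remaining mass on types at most $a/(1+\beta)$.*

**Proof:** Fix any $a>0$, and write $\lambda=\lambda_a^H$ and $\psi(h)=a\varphi_H(h/a)$. We claim that every posterior satisfies
$$\beta r+\mathbb E_\mu[(r-\delta)^+]\le\mathbb E_\mu[\lambda(\delta)].\tag{5}$$
If $r=0$, then $\delta\le0$ almost surely and (5) holds strictly. Otherwise let $h=P$ and $\alpha=D(h)$, so that $r=\alpha h$. We have
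$$(1-\alpha)(\alpha h-a)^+\le\alpha\psi(h).\tag{6}$$
This is trivial if $\alpha h<a$. If $\alpha h\ge a$, the right side minus the left side equals $(\alpha\sqrt h-\sqrt a)^2$.

Now $(r-\delta)^+$ vanishes for $\delta\ge h$, and it is always at most $(r-a)^++\lambda(\delta)$. Therefore
$$\begin{aligned}\beta r+\mathbb E_\mu[(r-\delta)^+]&\le\alpha\beta h+(1-\alpha)(r-a)^++\mathbb E_\mu[\lambda;\ \delta<h]\\&\le\alpha\big(\beta h+\psi(h)\big)+\mathbb E_\mu[\lambda;\ \delta<h]\\&\le\mathbb E_\mu[\lambda].\end{aligned}\tag{7}$$
The last step uses $\lambda(\delta)\ge\beta\delta+\psi(\delta)\ge\beta h+\psi(h)$ for $\delta\ge h$. This proves (5). Posteriors average to $G$, so by Lemma 2 no mechanism exceeds $\mathbb E_G[\lambda_a^H]$, for any $a$.

Next let $a$ satisfy (4). For a posterior of the first kind, both sides of (5) equal $\beta h$. For one of the second kind, prices up to $a$ secure at most $a$, so $P=h$ and $r=\sqrt{ah}>a$. Each low type then has $r-\delta=(r-a)+\lambda(\delta)$, and (6) is tight. So every step of (7) is an equality. This holds for all $\beta\ge0$. The mechanism $M_H$ induces only these posteriors, so it attains the bound, and this $a$ attains the minimum defining $V_H$.

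Finally, let $\beta>0$, so that $\lambda>0$ everywhere. Under an optimal mechanism, almost every posterior has $r>0$ and makes every step of (7) tight. Tightness of the last step implies that no mass lies above $h$ and that $h\ge a/(1+\beta)$. If $\alpha=1$, the second step gives $\psi(h)=0$, and the posterior is of the first kind.

If $\alpha<1$, the first step gives $r-\delta=(r-a)^++\lambda(\delta)$ for almost every $\delta<h$. This forces $r\ge a$ and $\lambda(\delta)=a-\delta$. Then $h>a$, and equality in (6) gives $\alpha=\sqrt{a/h}$. The posterior is of the second kind. ∎

Suppose $G$ has a positive density, as in [11]. A subset mechanism places each type $\delta<0$ either in a point mass or in an atomless posterior. By Theorem 1, no subset mechanism then maximizes the joint guarantee.

A guarantee is a cautious measure of profit. In standard markets it can nonetheless exceed what the firms earn *in equilibrium* without sharing.

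**Proposition 3.** *Suppose $G$ has a log-concave density that is symmetric about $0$. Revealing only $|\delta|$ guarantees $R$ to firm $A$ and $3R/2$ to firm $B$. Both amounts strictly exceed the corresponding no-sharing equilibrium profits. Hence $M_H$ with $\beta=1$ and a suitable payment also guarantees each firm more than that profit.*

**Proof:** After the signal $|\delta|=h$, we have $r=h/2$, and $B$'s guarantee is $3h/4$. Since $\mathbb E|\delta|=2R$, the guarantees are as stated.

Now compute $D$, $r$ and $P$ for the prior, and let $f$ be its density. Put
$$q=D(P),\qquad T=\mathbb E[\delta;\ \delta\ge P],\qquad L=\mathbb E[\delta;\ 0<\delta<P].$$
The first-order condition gives $f(P)=q/P$. Since $f$ is nonincreasing on $[0,t]$,
$$T\ge Pq+\frac{q^2}{2f(P)}=\frac{3r}2,\qquad L\ge\frac{f(P)P^2}2=\frac r2.$$
In particular, $R=T+L>r$. By (3), $u(\delta)\le r/D(\delta)-\delta$ for $\delta<P$. As $\mathbb E[\delta]=0$, firm $B$ earns at most $r\ln(1/q)+T$ without sharing. It therefore suffices to show that
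$$\ln(1/q)<\frac34+\frac{3L}{2r}.$$
This is immediate if $\ln(1/q)<3/2$. Otherwise $k=\ln(1/(2q))>0.8$. The survival function of a log-concave density is log-concave, so $D(z)\ge\frac12e^{-kz/P}$ on $[0,P]$. Using $L=\int_0^PD(z)\,dz-r$, we get
$$\frac Lr\ge\frac{e^k-1}k-1\ge\frac k2+\frac{k^2}6.$$
The required inequality follows because $\frac34-\ln2>0.04\ge k(1-k)/4$. The last claim follows from Theorem 1. ∎

### 5.4 The Optimal Equilibrium with Ceilings

To collect its guarantee, $B$ makes the same offer $r$ to all its customers. It could earn more by spreading out its offers, so that each price cut by $A$ captures too few consumers to be worthwhile. But if $A$ then stopped cutting, $B$ would want to raise those offers. Ceilings prevent this.

**Theorem 2.** *For every $G$ and every $\beta\ge0$, the maximum of $\beta\pi_A+\pi_B$ over all mechanisms with ceilings, and all their pure or mixed equilibria, is $V_K(\beta)$. It is attained in a pure equilibrium of $M_K$ with suitable ceilings. For every $\varepsilon\in(0,1)$, some mechanism with ceilings yields at least $(1-\varepsilon)V_K(\beta)$ in every equilibrium.*

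**Proof:** Fix any $a>0$, write $\lambda=\lambda^K_a$, and consider an equilibrium after posterior $\mu$. If $r=0$, Lemma 1 bounds the objective by $\mathbb E_\mu[-\delta]\le\mathbb E_\mu[\lambda]$. Otherwise take $h$ from Lemma 1 and let $\alpha=D(h)$, so that $r=\alpha h$.

Firm $B$ earns nothing from types $\delta\ge h$. From a type $\delta<h$ it earns at most $x-\delta\le(x-a)^++\lambda(\delta)$, where $x\le h$. By (1),
$$\Pr(\delta<h,\ x>z)\le\alpha\,(h/z-1)\qquad\text{for }0<z<h.$$
Integrating over $z\in(a,h)$ gives
$$\mathbb E\big[(x-a)^+;\ \delta<h\big]\le\alpha\,a\,\varphi_K(h/a),\tag{8}$$
with both sides zero if $h\le a$. The objective is thus at most
$$\alpha\big(\beta h+a\varphi_K(h/a)\big)+\mathbb E_\mu[\lambda;\ \delta<h]\le\mathbb E_\mu[\lambda].$$
Averaging over signals proves the upper bound.

Now take $M_K$. Give each hidden consumer reported as $h$ a ceiling $c\in[a,h]$, drawn independently of her type, with
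$$\Pr(c>z)=\frac{h/z-1}{h/a-1}\qquad(a\le z\le h).$$
Let $A$ charge the reported type. Let $B$ offer $c$ to hidden consumers and $\delta$ to all others.

Firm $B$ sells to every hidden consumer at the highest permitted offer, and cannot profit from anyone else. After a report $h\le a$, firm $A$'s price is clearly optimal. After a report $h>a$, every price in $[a,h]$ earns $h$ per unit mass of true records, and all other prices earn less. So this is an equilibrium. It makes (8) and all the other bounds above tight.

For the last claim, modify the mechanism by reporting each hidden consumer truthfully, with no ceiling, with probability $\varepsilon$. After a report $h>a$, and per unit mass of true records, the price $h$ secures $h$. Whatever $B$ does, a price $z\in[a,h)$ earns at most
$$z\big(1+(1-\varepsilon)(h/z-1)\big)=(1-\varepsilon)h+\varepsilon z<h,$$
and a price below $a$ also earns less than $h$. So $A$ charges at least $h$, and $B$ sells to the remaining hidden consumers at their ceilings. Firm $A$'s profit has not fallen, and $B$ keeps at least a fraction $1-\varepsilon$ of its profit. ∎

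**Corollary 1.** *Without ceilings, the supremum of equilibrium values of $\beta\pi_A+\pi_B$ over all mechanisms lies between $V_H(\beta)$ and $V_K(\beta)$.*

**Proof:** Equilibria exist by Proposition 1 and pay at least the guarantees. A mechanism without ceilings is one whose ceilings are infinite. ∎

**Example 2.** Let consumers be uniformly distributed and let $\beta=1$. For $M_H$, condition (4) becomes $s^3+12s=4$ with $s=\sqrt{a/t}$, so $a\approx0.109\,t$. Consumers to the right of about $0.473$ are reported at locations to the left of about $0.445$. For $M_K$, condition (4) gives $a=t/4$ and $V_K(1)=(\frac38+\frac12\ln2)\,t$. In units of $t$, and rounded, profits are as follows.

| Mechanism | $\pi_A$ | $\pi_B$ | Joint |
|---|---|---|---|
| No sharing (equilibrium) | 0.125 | 0.335 | 0.460 |
| Full sharing (equilibrium) | 0.250 | 0.250 | 0.500 |
| $M_H$ (guarantee) | 0.249 | 0.390 | 0.639 |
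| $M_K$ with ceilings (equilibrium) | 0.246 | 0.475 | 0.722 |

Both decoy mechanisms benefit both firms even if no payment is made.

## 6 Selling Data to a Small Entrant

We return to equilibrium profits without ceilings. Define the data-holder's *premium* to be $\pi_B-\mathbb E[(-\delta)^+]$, its equilibrium profit in excess of the full-sharing level. Let
$$\Phi(z)=\frac z4\Big(5+\ln\frac tz\Big),\qquad\Phi(0)=0.$$
This function is increasing and concave on $[0,t]$. It bounds the premium in every market, and the bound is sharp to first order when $A$ is a small entrant.

**Theorem 3.**

1. *For every $G$, the premium is at most $\Phi(R)$ under every mechanism without ceilings. It is at most $\Phi(r(G))$ under every subset mechanism, including no sharing.*
2. *Let $G=(1-\varepsilon)G_-+\varepsilon G_+$. Here $G_-$ is a fixed distribution with a continuous, positive density on $[-t,0]$, and $G_+$ is any fixed distribution on $(0,t]$. Report positive types truthfully, and report each other consumer as an independent draw from the distribution proportional to $h\,dG_+(h)$. Then $A$ earns $R$, the most it can earn in equilibrium under any mechanism. As $\varepsilon\to0$, the premium is*
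$$(1+o(1))\,\frac R4\ln\frac1\varepsilon=(1+o(1))\,\Phi(R).$$

**Proof:** Fix a posterior and let $\Gamma$ be the premium after it. If $r=0$, then $\Gamma=0$. Otherwise define, for $y\in[0,t]$,
$$g(y)=u(-y)-y,\qquad q(y)=D(-y),\qquad\sigma(y)=-g'(y)\in[0,1].$$
Then $g$ is nonincreasing and $g(t)=r$. Equation (3) becomes
$$r(1-\sigma)=q\,(g+y\sigma)\qquad\text{almost everywhere.}\tag{9}$$
Since $u$ is nonincreasing,
$$\Gamma\le\mathbb E_\mu\big[g((-\delta)^+)\big]=r+\int_0^t\sigma q\,dy.\tag{10}$$

*Part 1.* By (9), $\sigma q=r\sigma(1-\sigma)/(g+y\sigma)$. The inequality between harmonic and arithmetic means, and the bound $\sigma(1-\sigma)\le1/4$, give respectively
$$\sigma q\le\frac r4\Big(\frac\sigma g+\frac1y\Big)\qquad\text{and}\qquad\sigma q\le\frac r{4g}.$$
Since $g(0)>0$ and $g(t)\le t$, some $y^*\in(0,t]$ satisfies $g(y^*)=y^*$. Use the first bound above $y^*$ and the second below it:
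$$\int_0^t\sigma q\,dy\le\frac r4\Big(\ln\frac{y^*}r+\ln\frac t{y^*}\Big)+\frac r4.$$
So $\Gamma\le\Phi(r)$. The expectation of $r$ over signals is at most $R$, and Jensen's inequality gives the first claim.

Under a subset mechanism, revealed consumers contribute no premium. If the remaining signal has probability $w$ and secure profit $r$, then $wr\le r(G)$. The premium is therefore at most $w\Phi(r)\le\Phi(wr)\le\Phi(r(G))$.

*Part 2.* Let $m$ be the mean of $G_+$, so that $R=\varepsilon m$. The posterior after report $h$ puts mass
$$\alpha=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)h/m}$$
on $h$, and distributes the rest according to $G_-$. Thus $r=\alpha h$, whose expectation over reports is $R$. By Lemma 1 this is $A$'s profit, and no mechanism gives it more.

Write $W(y)=G_-([-y,0])$. Then $q=\alpha+(1-\alpha)W$ and $\Gamma=\int_0^tg\,q'\,dy\ge0$. The equality in (10) reads $\Gamma+\alpha g(0)=r+\int_0^t\sigma q\,dy$. Since $g(0)=u(0)\le h$, it follows that
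$$\int_0^t\sigma q\,dy\le\Gamma.\tag{11}$$

Fix $\eta\in(0,1)$ and $h_0>0$. Uniformly over reports $h\ge h_0$, both $\alpha$ and $r$ are $O(\varepsilon)$. Because $W'$ is continuous and positive, there is $y_2\in(0,t]$ such that $W(y)\le(1+\eta/2)\,yW'(y)$ on $[0,y_2]$. Also, for small $\varepsilon$, $q(y)$ is at least a fixed positive multiple of $y$. So (9) gives $\sigma\le r/(yq)=O(\varepsilon/y^2)$.

Hence there is a constant $C$ such that, for all small $\varepsilon$ and all $h\ge h_0$,
$$\sigma\le\eta\quad\text{and}\quad q\le(1+\eta)\,y\,q'\qquad\text{on }[C\sqrt\varepsilon,\ y_2].$$
Divide (9) by $y$, integrate over this interval, and apply (11):
$$(1-\eta)\,r\ln\frac{y_2}{C\sqrt\varepsilon}\le(1+\eta)\int_0^tg\,q'\,dy+\int_0^t\sigma q\,dy\le(2+\eta)\,\Gamma.$$
Averaging over reports, the premium is at least
$$\frac{1-\eta}{2+\eta}\Big(\frac12\ln\frac1\varepsilon-O(1)\Big)\ \varepsilon\int_{h\ge h_0}h\,dG_+(h).$$
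Divide by $R\ln(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\eta,h_0\to0$. The limit is $1/4$, which matches Part 1. ∎

**Example 3.** If $G_+$ is uniform, then $r(G)=R/2$. As the entrant becomes small, the premium under the decoy mechanism is asymptotically at least twice the premium under any subset mechanism.

## 7 Consumer Welfare

In the firm-optimal equilibrium of [11], the data-holder takes the entire surplus of the consumers closer to it, however large $v$ is. Under simultaneous pricing, the harm from any data sale is bounded independently of $v$. Recall that a consumer's utility is $v-t\theta-\min\{p,x\}$.

**Proposition 4.** *In every equilibrium of every mechanism, with or without ceilings,*
$$\mathbb E[\min\{p,x\}]\le R\Big(1+\ln\frac tR\Big).$$

**Proof:** Fix a posterior. If $r=0$, then $\min\{p,x\}\le0$ almost surely. Otherwise Lemma 1 and (1) give $p\le h\le t$ and $\Pr(x>z)\le r/z$. Hence
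$$\mathbb E[\min\{p,x\}]\le\int_0^h\min\{1,r/z\}\,dz=r\Big(1+\ln\frac hr\Big).\tag{12}$$
The function $r\mapsto r(1+\ln(t/r))$ is increasing and concave on $[0,t]$, so Jensen's inequality completes the proof. ∎

**Example 4.** Decoys can still harm consumers. With uniformly distributed consumers and no sharing, (12) bounds $\mathbb E[\min\{p,x\}]$ by $(1+\ln4)\,t/8<0.30\,t$. Under any mechanism this expectation equals $\pi_A+\pi_B+\mathbb E[\delta;\ B\text{ sells}]$, which is at least $\pi_A+\pi_B-t/4$. It therefore exceeds $0.38\,t$ in every equilibrium of the mechanism $M_H$ of Example 2.

## 8 Conclusion

In a covered Hotelling duopoly, a data-holder does not need the last move to profit from informing its competitor. It should then identify the competitor's loyal customers exactly and hide its own customers among them. Mechanisms of this form maximize guaranteed profits for every distribution, and they maximize equilibrium profits when price ceilings are available. Without ceilings they are asymptotically optimal in the small-entrant markets of Theorem 3. The exact equilibrium optimum without ceilings in a fixed market remains open, as does the case of several competitors.
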